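# The Scree Plot of Grammatical Inference by Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A rational stochastic language of rank $d$ can be inferred from $n$ strings by a Principal Component Analysis of the empirical Hankel matrix, and $d$ is then read from the plot of the eigenvalues. We determine the shape of this plot beyond its first $d$ points. If the target has a finite Zipf exponent $\alpha$, the $k$-th eigenvalue is $n^{-1}k^{1-2\alpha+o(1)}$. For almost every probabilistic automaton on at least two letters, we obtain an exact equivalent, and we show that the rescaled plot converges to a curve which depends on $\alpha$ alone. We also study the elbow criterion proposed for estimating $d$. It is inconsistent on the full matrix, and it becomes consistent for every target with infinite support once the eigenvalues below $n^{-2}$ are discarded.

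## 1. Introduction

A *rational stochastic language* is a probability distribution $p$ on the strings over a finite alphabet $\Sigma$ whose *Hankel matrix* $(p(uv))_{u,v\in\Sigma^*}$ has a finite rank $d$. Probabilistic automata define such distributions. Bailly et al. (2009) infer $p$ from a sample $S$ of $n$ independent strings by applying Principal Component Analysis (PCA) to the Hankel matrix of the empirical distribution (see Hsu et al. (2012) for a related method). They estimate $d$ by locating an elbow on the *scree plot*, that is, the plot of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the PCA.

The first $d$ points of this plot estimate the spectrum of the target, and all the others are due to sampling. Here, we ask which law these other points follow, and what they retain of the target.

The earlier results that we know bound them from above. Bailly et al. (2009) prove that their sum tends to zero, and describe their decay in simulations as exponential. Denis et al. (2014) prove a dimension-free concentration inequality which gives $\lambda_{d+1}=O(1/n)$. Balle et al. (2019) bound the error of a truncated automaton in terms of the discarded eigenvalues. Limit spectra are known for one-letter Hankel matrices with identically distributed entries (Bryc et al., 2006), a model quite different from ours. Consistent spectral estimates of the order are known for hidden Markov models, by thresholding (Lehéricy, 2019), and for factor models, by eigenvalue ratios (Ahn & Horenstein, 2013).

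Section 2 summarizes the results and Section 3 fixes the notation. Section 4 finds the decay exponent for an arbitrary target, and Section 5 finds the exact law for a generic one. Section 6 deals with the elbow criterion.

## 2. Overview of Results

The answer is governed by the numbers
$$s=\inf\Big\{z>0:\sum_w p(w)^z<\infty\Big\},\qquad \gamma=\frac{s}{2-s}.$$
When $s>0$, the $j$-th most likely string has probability $j^{-1/s+o(1)}$. Thus $\alpha=1/s$ is the Zipf exponent of $p$ (see Rouault (1978) for Markov sources), and $1/\gamma=2\alpha-1$.

For every rational target with $s>0$, we prove that $n\lambda_k=k^{-1/\gamma+o(1)}$ up to $k=n^{\gamma-o(1)}$ (Proposition 1). On the full matrix, the decay is therefore polynomial.

Our main result (Proposition 2) covers almost every probabilistic automaton on at least two letters. Write $\beta_z=\pi z/\sin(\pi z)$. There is a constant $\kappa=\kappa(p)$ such that
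$$\lambda_k\sim\frac1n\left(\frac{\beta_s^{1+\gamma}}{\beta_\gamma}\cdot\frac{\kappa}{k}\right)^{1/\gamma}\qquad\text{for }1\ll k\ll n^\gamma .$$
For $k$ of order $n^\gamma$, the plot of $n^2\lambda_k$ against $k/(\kappa n^\gamma)$ converges to a curve which depends only on $s$. We also compute the point at which the plot ends. Hence, whatever the number of states, the limiting plot retains only two parameters of the automaton, $s$ and $\kappa$.

Finally, the elbow criterion returns the index which maximizes $\lambda_i\lambda_{i+2}/\lambda_{i+1}^2$. Restricted to the eigenvalues that are at least $n^{-2}$, it is consistent for every target with infinite support, and it needs no upper bound on $d$ (Proposition 3). Without a restriction, it already fails for a geometric distribution (Proposition 4).

## 3. Preliminaries

A *linear representation* of $p$ consists of vectors $\iota,\tau$ and matrices $(M_x)_{x\in\Sigma}$ such that $p(w)=\iota^\top M_w\tau$, where $M_{x_1\cdots x_l}=M_{x_1}\cdots M_{x_l}$. Its least possible dimension is $d$. There is $\rho<1$ such that $p(\Sigma^{\ge l})=O(\rho^l)$ (Bailly et al., 2009, Section 3). By Hölder's inequality, $\sum_{|w|=l}p(w)^z\le|\Sigma|^{l(1-z)}p(\Sigma^l)^z$, so that $s<1$.

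Let $N_w$ be the number of occurrences of $w$ in $S$. Let $H=(N_{uv})_{u,v\in\Sigma^*}$ and let $R_n$ be its rank. Denoting the $k$-th largest singular value by $\sigma_k$, we have
$$\lambda_k=\sigma_k(H)^2/n^2 .$$
The matrix $\mathbb EH$ has rank $d$, and $\operatorname{Var}N_w\le np(w)$. Centering the data is a perturbation of rank one, which does not affect Propositions 1 and 2.

The letters $c,C$ denote positive constants which may depend on $p$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$, and $X\sim Y$ if $X/Y\to1$ in probability. We write $O_P(1)$ for a sequence which is bounded in probability.

We use two standard tools.

**Weyl's inequality.** We have $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$. Let $\mathcal N_A(x)=\#\{k:\sigma_k(A)^2>x\}$. If $A-B=A_1+A_2$, it follows that for all $x,\eta>0$,
$$\mathcal N_A\big((\sqrt x+\eta)^2\big)\le\mathcal N_B(x)+\operatorname{rank}A_1+\|A_2\|_F^2/\eta^2.\tag{1}$$
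Also, passing to a submatrix cannot increase any singular value.

**Poisson approximation.** The total variation distance between the laws $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ (Barbour & Hall, 1984). Hence, for any set $W$ of strings, the law of $(N_w)_{w\in W}$ is within $p(W)$ of that of independent Poisson variables with the same means.

## 4. Decay of the eigenvalues for an arbitrary target

### 4.1. An upper bound

**Lemma 1.** *Suppose that, for some linear representation and some $0<z<1$, the strings can be enumerated so that $\|M_{w_j}\|\le Cj^{-1/z}$. Then for all $k\ge1$,*
$$\mathbb E\sum_{j>2k+d}\lambda_j\le Ck^{2-2/z}/n.$$

*Proof.* Let $A$ be obtained from $H-\mathbb EH$ by setting to zero the rows and the columns $w_1,\dots,w_k$. Then $H-A$ has rank at most $2k+d$, so $\sum_{j>2k+d}\sigma_j(H)^2\le\|A\|_F^2$. Since $p(uv)\le C\|M_u\|\|M_v\|$, we have $\mathbb E\|A\|_F^2\le Cn(\sum_{j>k}j^{-1/z})^2$. □

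### 4.2. Blocks with large entries

**Lemma 2.** *Suppose that $s>0$ and let $\epsilon>0$. For all large $K$, there are sets $U,V$ of $K$ strings each such that the strings of $U$ have a common length and $p(uv)\ge K^{-2/s-\epsilon}$ on $U\times V$.*

*Proof.* Take a minimal representation. There is a finite set $F$ of strings such that both families $(M_f^\top\iota)_{f\in F}$ and $(M_f\tau)_{f\in F}$ span $\mathbb R^d$. Hence
$$\|M_w\|\asymp\max_{f,f'\in F}p(fwf').\tag{2}$$
It follows that $\|M_w\|\le C\rho^{|w|}$ and that $\sum_w\|M_w\|^z$ has abscissa of convergence $s$.

Choose a basis in which the $M_x$ are block triangular with irreducible diagonal blocks. Each block of $M_w$ is a sum, over factorizations $w=w_1x_1\cdots x_{j-1}w_j$ with $j\le d$ and $x_i\in\Sigma$, of products of diagonal blocks of the $M_{w_i}$ and off-diagonal blocks of the $M_{x_i}$. Since $(a+b)^z\le a^z+b^z$ for $z\le1$, there is a diagonal block $B$ for which $\sum_w\|B_w\|^z$ has abscissa $s$.

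We now use an argument of Feng (2009). Enlarge $F$ so that $(B_f)_{f\in F}$ spans the same space as $(B_w)_{w\in\Sigma^*}$. By irreducibility, the products $XB_fY$ cannot all vanish when $X,Y\ne0$. By compactness,
$$\max_{f\in F}\|XB_fY\|\ge c\|X\|\|Y\|.\tag{3}$$

Let $G(t)=\#\{w:\|B_w\|\ge t\}$, so that $\limsup_{t\to0}\log G(t)/\log(1/t)=s$. Let $G_0(t)$ be the largest number of these strings that have a common length. For small $t$, we have $G_0(t)\ge cG(t)/\log(1/t)$. By (3),
$$G(ct_0t)\ge G_0(t_0)\,G(t)/|F|.$$
Iterating this inequality gives
$$\liminf_{t\to0}\frac{\log G(t)}{\log(1/t)}\ge\frac{\log(G_0(t_0)/|F|)}{\log(1/(ct_0))}.$$
The right side can be made arbitrarily close to $s$. Thus $G(t)$ and $G_0(t)$ are both $t^{-s+o(1)}$. Together with (2), this also proves the Zipf law stated in Section 2.

Fix a small $\eta>0$. From the $G_0(t)$ strings of a common length, discard those with $\|M_w\|>t^{1-\eta}$. There are at most $t^{-s(1-\eta)+o(1)}$ of them. The ball of radius $t^{1-\eta}$ in the space of matrices is covered by $Ct^{-3\eta d^2}$ sets of diameter $t^{1+2\eta}$. For small $t$, one of these sets therefore contains the matrices of a set $W$ of at least $t^{-s+4\eta d^2}$ remaining strings.

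Fix $w_0\in W$. By (3) and (2), there are $f_1,f_2,f_3\in F$ with $p(f_1w_0f_2w_0f_3)\ge ct^2$. Replacing the two copies of $w_0$ by any two elements of $W$ changes this value by $O(t^{2+\eta})$. It suffices to take $t=K^{-1/(s-4\eta d^2)}$, $U\subseteq f_1W$ and $V\subseteq f_2Wf_3$, with $\eta$ small enough. □

### 4.3. The exponent

**Proposition 1.** *Let $p$ be a rational stochastic language with $s>0$, and let $\epsilon>0$. There is $k_0$ such that, for all large $n$, with probability at least $1-\epsilon$,*
$$k^{-1/\gamma-\epsilon}\le n\lambda_k\le k^{-1/\gamma+\epsilon}\qquad\text{for all }k_0\le k\le n^{\gamma-\epsilon}.$$

*Proof.* Let $\eta>0$ be small. By (2), Lemma 1 applies to every $z\in(s,1)$, and gives $\mathbb E[n\lambda_{3K+d}]\le CK^{1-2/z}$. Since $2/s-1=1/\gamma$, Markov's inequality shows that
$$n\lambda_{3K+d}\le K^{-1/\gamma+\eta}\tag{4}$$
except with probability $O(K^{-\eta/2})$.

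For the lower bound, let $\mu=nK^{-2/s-\eta}$ and suppose that $K\mu\ge1$. Let $A$ be the block of $H$ given by Lemma 2 with $\eta$ in place of $\epsilon$. Its entries count distinct strings of length at least $\log K/\log|\Sigma|$, whose total probability is $O(K^{-c})$. At this cost, we may suppose that they are independent Poisson variables. Their means are at least $\mu$.

Write $A=P+Q$, where $P$ has independent $\mathrm{Poisson}(\mu)$ entries and $Q$ is independent of $P$. Let $P'$ be an independent copy of $P$ and let $Y=P-P'$. Given $Q$, the matrices $P+Q$ and $P'+Q$ are independent and have the same law. The inequalities of Jensen and Weyl therefore give
$$\mathbb P\big(\sigma_j(A)\le x\big)^2\le\mathbb P\big(\sigma_{2j}(Y)\le2x\big).$$

The entries of $Y$ are centered, with second moment $2\mu$ and fourth moment $2\mu+12\mu^2$. By Chebyshev's inequality, $\sum_i\sigma_i(Y)^2\ge K^2\mu$ except with probability $O(1/K)$. Moreover,
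$$\mathbb E\sum_i\sigma_i(Y)^4=K^2(2\mu+12\mu^2)+8K^2(K-1)\mu^2\le14K^3\mu^2,$$
so $\sum_i\sigma_i(Y)^4\le K^{3+\eta}\mu^2$ except with probability $O(K^{-\eta})$. When both bounds hold, the terms $\sigma_i(Y)^2$ which exceed $K\mu/2$ sum to at least $K^2\mu/2$. By the Cauchy–Schwarz inequality, there are at least $K^{1-\eta}/4$ of them. Hence
$$n\lambda_{\lfloor K^{1-\eta}/8\rfloor}\ge K^{-1/\gamma-\eta}/8\tag{5}$$
except with probability $O(K^{-c'})$, for some $c'>0$ depending on $\eta$.

The failure probabilities of (4) and (5) are summable over the powers of two $K$ such that $K^{1/\gamma+\eta}\le n$, uniformly in $n$. Since $\lambda_k$ is monotone in $k$, the result follows by taking $\eta$ small and $k_0$ large. □

## 5. The exact law for a generic target

We say that $p$ is *generic* if $|\Sigma|\ge2$ and $p$ has a linear representation such that:

- all the entries of $\iota$, $\tau$ and the $M_x$ are positive;
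- the logarithms of the spectral radii of the $M_w$ do not all lie in a discrete subgroup of $\mathbb R$.

The second condition holds as soon as these logarithms have an irrational ratio for two letters. This ratio is a nonconstant analytic function of the parameters. Hence Lebesgue-almost every probabilistic automaton with a given number of states and at least two letters is generic. For a generic target, $p(w)\asymp\|M_w\|\ge c^{|w|}$, so $s>0$.

**Proposition 2.** *Let $p$ be generic. There is $\kappa>0$ for which the following statements hold as $n\to\infty$.*

*(i) If $k\to\infty$ and $k=o(n^\gamma)$, then*
$$\lambda_k\sim\frac1n\left(\frac{\beta_s^{1+\gamma}}{\beta_\gamma}\cdot\frac{\kappa}{k}\right)^{1/\gamma}\qquad\text{and}\qquad\sum_{j>k}\lambda_j\sim\frac{\gamma}{1-\gamma}\,k\lambda_k .$$

*(ii) There is a nonzero, finite, nonincreasing function $\Phi_s$ on $(0,\infty)$, which depends only on $s$, such that at each of its continuity points*
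$$\frac{\#\{k:\lambda_k>x/n^2\}}{\kappa n^\gamma}\to\Phi_s(x)\quad\text{in probability.}$$

*(iii) The number of nonzero eigenvalues satisfies*
$$R_n\sim\gamma^{-1}\big(s\,\Gamma(1-s)\big)^{1+\gamma}\,\kappa n^\gamma .$$

The proof occupies Sections 5.1 to 5.4.

### 5.1. Weighting the prefixes and the suffixes

The next lemma is the reason why the automaton disappears from the limit. It provides weights for which $p(uv)$ behaves, on average along every row and every column, like a product $a_ub_v$.

**Lemma 3.** *There are $\kappa>0$ and weights $a_u\asymp\|M_u\|$, $b_v\asymp\|M_v\|$ with the following property. The function $J(u,v)=p(uv)/(a_ub_v)$ is bounded, and as $t\to0$ each of the sums*
$$\sum_{u:\,a_u\ge t}1,\qquad\sum_{v:\,b_v\ge t}1,\qquad\sum_{u:\,a_u\ge t}J(u,v),\qquad\sum_{v:\,b_v\ge t}J(u,v)$$
*is equivalent to $\kappa^{1-s/2}t^{-s}$, uniformly in the free variable.*

We rely on the following renewal theorem (see also Kombrink, 2015).

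**Lemma 4** (Lalley (1989)). *Let $T$ be the shift on $\Sigma^{\mathbb N}$, let $f$ be Hölder continuous, and let $f_l=\sum_{i<l}f\circ T^i$. Suppose that $f_l>0$ for some $l$, and that $f$ is not cohomologous to a function with values in a discrete subgroup of $\mathbb R$. Then there is $\delta>0$ such that, for every $\omega\in\Sigma^{\mathbb N}$ and every nonzero Hölder function $\chi\ge0$,*
$$e^{-\delta a}\sum_{v\in\Sigma^*}\chi(v\omega)\,\mathbf 1\{f_{|v|}(v\omega)\le a\}$$
*has a finite positive limit as $a\to\infty$.*

*Proof of Lemma 3.* For a positive vector $y$, let $|y|$ be the sum of its coordinates and let $\bar y=y/|y|$. Positive matrices contract the projective metric (Birkhoff, 1957). Hence $\mathbf e(\omega)=\lim_l\overline{M_{\omega_1\cdots\omega_l}\tau}$ exists and is Hölder continuous, and all the directions below lie in a compact subset of the open simplex.

Put $f(\omega)=-\log|M_{\omega_1}\mathbf e(T\omega)|$. Then
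$$M_v\mathbf e(\omega)=e^{-f_{|v|}(v\omega)}\,\mathbf e(v\omega).$$
In particular, $f_l>0$ for large $l$. The sum of $f$ over a period of $www\cdots$ is minus the logarithm of the spectral radius of $M_w$. Cohomologous functions have the same periodic sums, so Lemma 4 applies. Take $\chi=g\circ\mathbf e$ with $g$ positive and Lipschitz. We find that, when $r$ is a positive multiple of some $\mathbf e(\omega)$,
$$t^\delta\sum_{v:\,|M_vr|\ge t}g(\overline{M_vr})\tag{6}$$
has a finite positive limit as $t\to0$. Since $|M_vr|\asymp p(v)$, we have $\delta=s$.

The limit also exists for $r=\tau$. Indeed, leaving out finitely many strings, write $v=v'v''$ with $|v''|=l$. The vector $M_{v''}\tau$ is coordinatewise within a factor $1\pm\epsilon_l$ of a multiple of $\mathbf e(v''\omega)$, where $\epsilon_l\to0$. Multiplication by $M_{v'}$ preserves these inequalities. Summing over $v''$, we see that the upper and lower limits of (6) have ratio $1+O(\epsilon_l)$ for every $l$.

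Let $r_v=M_v\tau$. The limit of (6) is thus $\int g\,d\nu$ for a nonzero finite measure $\nu$. A partition of unity then gives, for positive continuous functions $g$ and $h$,
$$t^s\sum_{v:\,|r_v|h(\bar r_v)\ge t}g(\bar r_v)\longrightarrow\int gh^s\,d\nu.\tag{7}$$
In the same way, the vectors $\ell_u=M_u^\top\iota$ define a measure $\tilde\nu$.

Consider the two maps of the open positive orthant
$$\Psi(x)=\int y\,\langle x,y\rangle^{s-1}d\nu(y),\qquad\tilde\Psi(y)=\int x\,\langle x,y\rangle^{s-1}d\tilde\nu(x).$$
Both are $(1-s)$-Lipschitz for the complete metric $\max_i|\log(x_i/x'_i)|$ of Thompson (1963). Hence there are positive vectors such that $y^*=\Psi(x^*)$ and $x^*=\tilde\Psi(y^*)$. We define
$$\kappa=\langle x^*,y^*\rangle,\qquad a_u=\langle\ell_u,y^*\rangle/\sqrt\kappa,\qquad b_v=\langle x^*,r_v\rangle/\sqrt\kappa .$$
Note that $\kappa=\int\langle x^*,y\rangle^sd\nu(y)$. Apply (7) with $h(y)=\langle x^*,y\rangle/\sqrt\kappa$, first to $g=1$ and then to each $g(y)=y_i/h(y)$. This gives
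$$t^s\sum_{b_v\ge t}1\to\kappa^{1-s/2},\qquad t^s\sum_{b_v\ge t}\frac{r_v}{b_v}\to\kappa^{(1-s)/2}y^*.$$
The inner product of the second limit with the bounded vector $\ell_u/a_u$ is $\kappa^{1-s/2}$. This proves the claims on the sums over $v$, and those on the sums over $u$ are symmetric. Lastly, $J$ is bounded because $p(uv)\le C\|M_u\|\|M_v\|$. □

### 5.2. Restricting the matrix to a window

Let $K\to\infty$ and $D$ be sequences linked by $K=\kappa(n/D)^\gamma$. We consider two regimes, $D=1$ and $D\to\infty$. Define $t$ by $\kappa^{1-s/2}t^{-s}=K$. We call $x_u=a_u/t$ the *type* of the row $u$, and $y_v=b_v/t$ the type of the column $v$. Since $nt^2=D/K$,
$$\mathbb EN_{uv}=\frac DK\,J(u,v)\,x_uy_v .$$

Fix $L>1$ and let $I=[L^{-2},L]$. Let $U$ and $V$ be the sets of rows and columns with types in $I$. The *window* $H_I$ is the corresponding block of $H$, and we put $Y=(H_I-\mathbb EH_I)/\sqrt D$. Let $m(dx)=sx^{-s-1}dx$. By Lemma 3, for every continuous $\phi$,
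$$\frac1K\sum_{v\in V}J(u,v)\phi(y_v)\to\int_I\phi\,dm\qquad\text{uniformly in }u.\tag{8}$$
The same holds with $J$ omitted, and with rows and columns exchanged.

**Outside the window.** There are $O(KL^{-s})$ rows and columns of type greater than $L$. Lemma 3 also gives $\sum_{u:\,x_u\le x}x_u\le CKx^{1-s}$ for all $x>0$, and likewise for columns. So the other entries outside the window have total mean at most $CDKL^{1-s}L^{-2(1-s)}=CDKL^{s-1}$. Padding $Y$ with zeros, we obtain for large $n$
$$H/\sqrt D-Y=A_1+A_2,\qquad\operatorname{rank}A_1\le CKL^{-s},\qquad\mathbb E\|A_2\|_F^2\le CKL^{s-1},\tag{9}$$
where $A_1$ includes $\mathbb EH/\sqrt D$, and $C$ does not depend on $L$. When $D=1$, counting the nonzero entries gives
$$\mathbb E\,|R_n-\operatorname{rank}H_I|\le CK(L^{-s}+L^{s-1}).\tag{10}$$

**Inside the window.** From now on, implied constants may depend on $L$. We have $p(UV)=O(K^{2-2/s})$, which tends to $0$. We may therefore suppose that the $N_w$, $w\in UV$, are independent Poisson variables.

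A variable $N_w$ may occupy several entries of $H_I$. We call two rows *related* if one is a prefix of the other, and two columns related if one is a suffix of the other. Equality is included. If $uv=u'v'$, then $u,u'$ are related, and so are $v,v'$. Since $a_{uw}\le C\rho^{|w|}a_u$ and $b_{wv}\le C\rho^{|w|}b_v$, each row or column of the window is related to $O(1)$ others.

### 5.3. Convergence of the eigenvalues

We use the moment method, in the form developed for sparse graphs by Khorunzhy et al. (2004). That a few repetitions among the entries are harmless is an idea of Schenker and Schulz-Baldes (2005).

A *tree walk* is a closed walk whose edges form a tree, considered up to a renaming of the vertices.

**Lemma 5.** *For every $h\ge1$, with an error that tends to $0$ in probability,*
$$\frac1K\operatorname{tr}(YY^\top)^h=\sum D^{\,l-h}\prod_i\int_Ix^{\deg i}\,m(dx)+o(1).$$
*The sum is over the tree walks of length $2h$. Here $l$ is the number of edges of the tree, and $i$ ranges over its vertices.*

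*Proof.* The trace is a sum over closed walks of length $2h$ which alternate between $U$ and $V$. We say that a step between $u$ and $v$ *spells* $uv$. The cumulant of order $j\ge2$ of $Y_{uv}$ is
$$D^{1-j/2}J(u,v)x_uy_v/K=O(1/K).$$
The expected trace is therefore a sum of products of such cumulants. This sum runs over the partitions of the steps into blocks of size at least two, and over the walks in which all the steps of a block spell the same string.

Fix a partition with $l$ blocks. The walk is determined by $l+1$ *free* vertices, namely its origin and the endpoint of the first step of each block. Indeed, any other step is determined by its starting point and the string it spells. There are $O(K^l)$ choices in which two free vertices are related, and they contribute $O(1)$.

Suppose that no two free vertices are related. We claim that each later step of a block follows the same edge as the first one. By induction, that step starts at a free vertex. This vertex is related to an endpoint of the first edge of the block, which is also free. So they are the same vertex, and the string being spelled forces the other endpoint.

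The walk is thus a tree walk whose edges are the blocks. Conversely, each tree walk labelled by unrelated vertices arises exactly once. Its weight is
$$D^{\,l-h}K^{-l}\prod_{\text{edges }uv}J(u,v)x_uy_v .$$
Allowing related labels again changes the total by $O(1)$. Summing the labels from the leaves to the root with (8) gives the stated formula in expectation.

The variance of the trace has the same expansion for two walks, restricted to the partitions in which some block meets both. Start the second walk at a step of such a block. The string it spells is known from the first walk, and occupies $O(1)$ entries of the window. A partition with $l$ blocks therefore admits $O(K^{l+1})$ pairs of walks, and the variance is $O(K)$. □

*Proof of Proposition 2 (i) and (ii).* In each regime, the $h$-th limiting moment is at most $C^h(2h)^{2h}$, so Carleman's condition on the half-line holds. Hence $K^{-1}\sum_{k\le|U|}\delta_{\sigma_k(Y)^2}$ converges weakly, in probability, to a measure $\Lambda_I$ of mass $m(I)$. This measure has a positive first moment. It depends only on $s$, on $I$ and on the regime.

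The tail $\Lambda_I(x,\infty)$ increases with $L$, since a smaller window is a submatrix of a larger one. Let $\Phi(x)$ be its limit. Applying (1) and (9) to two windows shows that $\Phi(x)$ is finite for $x>0$. Now apply (1) and (9) to $H/\sqrt D$ and $Y$, in both directions, and let $n\to\infty$, $L\to\infty$ and $\eta\to0$ in this order. We obtain
$$\mathcal N_{H/\sqrt D}(x)/K\to\Phi(x)\quad\text{in probability}\tag{11}$$
at every continuity point of $\Phi$. For $D=1$, this is statement (ii).

Suppose now that $D\to\infty$. Only the walks with $l=h$ remain, and they correspond to rooted plane trees. This leads to the usual equations for a matrix with a variance profile (see Shlyakhtenko, 1996). For small $z>0$, let $g$ be the sum over all rooted plane trees of $(-z)^l\prod_i\int_Ix^{\deg i}dm$, where the degree of the root is increased by one. Decomposing a tree at its root gives
$$g=\int_I\frac{x\,m(dx)}{1+zgx},\qquad\int\frac{\Lambda_I(d\lambda)}{1+z\lambda}=\int_I\frac{m(dx)}{1+zgx}.$$
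So $Q=\int\frac{z\lambda}{1+z\lambda}\Lambda_I(d\lambda)$ equals $zg^2$, and
$$1=\int_I\frac{x\sqrt{z/Q}}{1+x\sqrt{zQ}}\,m(dx).$$
By analyticity, this identity holds for all $z>0$. Its right side decreases strictly in $Q$ and increases with $I$. As $L\to\infty$, $Q$ therefore increases to the solution for $I=(0,\infty)$. Since $\int_0^\infty\frac{bx}{1+bx}m(dx)=\beta_sb^s$, this solution satisfies $Q=\beta_s(zQ)^{s/2}$, that is, $Q=\beta_s^{1+\gamma}z^\gamma$. By monotone convergence,
$$\int_0^\infty\frac{z\,\Phi(x)}{(1+zx)^2}\,dx=\beta_s^{1+\gamma}z^\gamma .$$
This Stieltjes transform is injective, and it maps $x^{-\gamma}$ to $\beta_\gamma z^\gamma$. Thus
$$\Phi(x)=\beta_s^{1+\gamma}\beta_\gamma^{-1}x^{-\gamma}.$$

Given $k$ as in (i), take $K=k$, so that $D=n(\kappa/k)^{1/\gamma}\to\infty$. By (11), $\sigma_k(H)^2/D$ converges in probability to the solution of $\Phi(x)=1$. This is the first claim of (i).

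By this claim and the monotonicity of the eigenvalues, for each fixed $b>1$,
$$\sum_{k<j\le bk}\lambda_j\sim k\lambda_k\int_1^bx^{-1/\gamma}dx.$$
By Lemma 3, Lemma 1 applies with $z=s$. It bounds the expected sum over $j>bk$ by $C(bk)^{1-1/\gamma}/n$. Letting $b\to\infty$ gives the second claim. □

### 5.4. The end of the plot

Let $D=1$. Consider the bipartite graph on $U$ and $V$ whose edges are the nonzero entries of $H_I$. We use a local form of the leaf removal of Karp and Sipser (1981), whose relation to the rank is studied by Bordenave et al. (2011).

For a directed edge, let $e_0(a\to b)=0$. Let $e_{j+1}(a\to b)=1$ if $e_j(c\to a)=0$ for every neighbour $c\neq b$ of $a$, and let it be $0$ otherwise. Put $\mathrm{in}_j(a)=\sum_be_j(b\to a)$. Then
$$e_{j+1}(a\to b)=1\iff\mathrm{in}_j(a)=e_j(b\to a).\tag{12}$$
The update reverses the order. Hence $e_j\le e_{j+1}$ and $e_j\le e_{j+2}$ for even $j$.

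**Lemma 6.** *Let $j$ be even. Let $V_0$ be the set of columns with $\mathrm{in}_j\ge1$, and let $U_0$ be the set of rows with $\mathrm{in}_j\ge2$. Then*
$$0\le\operatorname{rank}H_I-|U_0|-|V_0|\le\sum_a\big(\mathrm{in}_{j+1}(a)-\mathrm{in}_j(a)\big).$$

*Proof.* For a vertex $a$ with $\mathrm{in}_j(a)\ge1$, let $i(a)$ be the least even $i$ such that $\mathrm{in}_i(a)\ge1$. Choose a neighbour $a'$ with $e_{i(a)}(a'\to a)=1$. Every other neighbour $c$ of $a'$ has $\mathrm{in}_{i(a)-2}(c)\ge1$, so that $i(c)<i(a)$.

It follows that the block with columns $V_0$ and rows $\{v':v\in V_0\}$ is triangular with a nonzero diagonal, and that these rows vanish outside $V_0$. The block with rows $U_0$ and columns $\{u':u\in U_0\}$ is also triangular with a nonzero diagonal.

For $u\in U_0$, we have $e_j(u\to u')\le e_{j+1}(u\to u')=0$ and $e_{j+1}(u'\to u)=1$. By (12), $\mathrm{in}_j(u')=0$, so $u'\notin V_0$. The $|U_0|+|V_0|$ columns of the two blocks are therefore linearly independent.

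Conversely, let $uv$ be an edge on which $e_j$ and $e_{j+1}$ agree in both directions, and suppose that $v\notin V_0$. Then $e_j(v\to u)=1$ and $e_{j+1}(u\to v)=0$, so $u\in U_0$ by (12). The number of nonzero entries outside the rows $U_0$ and the columns $V_0$ is thus at most the stated sum. □

*Proof of Proposition 2 (iii).* Explore the graph to a fixed depth from a uniformly random row, or from a uniformly random column. Suppose that no vertex has been found twice and that no two vertices found so far are related.

When a row $u$ is examined, $N_{uv}$ has already been revealed only if $v$ is related to a column examined before. In that case it is zero unless $v$ is the parent of $u$, since otherwise a row related to $u$ would have been found. The other entries of the row are fresh independent Poisson variables. Given the number of vertices found, the probability that a new neighbour is related to another vertex found is $O(1/K)$. The same holds for columns.

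By (8), the neighbourhood therefore converges in law to a branching process. The type of its root has law $m|_I/m(I)$, and the children of a vertex of type $x$ form a Poisson process of intensity $xy\,m(dy)$ on $I$. The same exploration from two independent roots gives independent limits, and the degrees have bounded second moments. Hence the quantities of Lemma 6 other than the rank, divided by $K$, converge in probability to their expected values in the branching process, multiplied by $m(I)$.

In this process, by induction on $j$, the value of $\mathrm{in}_j$ at a root of type $x$ is Poisson with mean $x\theta_j$, where
$$\theta_0=0,\qquad\theta_{j+1}=\psi(\theta_j),\qquad\psi(\theta)=\int_Iye^{-\theta y}\,m(dy).$$
The function $\psi$ maps $(0,\theta_1]$ into itself, and $\theta_1\le sL^{1-s}/(1-s)$. The quantity $-\theta\psi'(\theta)/\psi(\theta)$ is the mean of a Gamma variable of shape $1-s$, conditioned to lie in $\theta I$. It is at most the mean of this variable conditioned to exceed $\theta_1L^{-2}$, which tends to $1-s$ as $L\to\infty$.

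For large $L$, the map $\psi$ is thus a contraction in the logarithmic scale, and $\theta_j$ converges to its fixed point $\theta_I$. The error term of Lemma 6, divided by $K$, tends to $2\theta_1(\theta_{j+1}-\theta_j)$, which vanishes as $j\to\infty$. Therefore, in probability,
$$\frac{\operatorname{rank}H_I}{K}\to\int_I\big(2-2e^{-x\theta_I}-x\theta_Ie^{-x\theta_I}\big)dm=2\int_I(1-e^{-x\theta_I})\,dm-\theta_I^2 .$$

As $L\to\infty$, $\psi(\theta)$ increases to $s\Gamma(1-s)\theta^{s-1}$. So $\theta_I$ increases to the solution $\theta_*$ of $\theta_*^{2-s}=s\Gamma(1-s)$, and the limit above tends to
$$2\Gamma(1-s)\theta_*^s-\theta_*^2=\theta_*^2/\gamma=\gamma^{-1}\big(s\Gamma(1-s)\big)^{1+\gamma}.$$
We conclude with (10). □

### 5.5. Example

Consider the one-state automaton which emits $a$ with probability $1/9$, emits $b$ with probability $4/9$, and stops with probability $4/9$. It is generic, with $s=1/2$ and $\gamma=1/3$. The weights are $a_w=b_w=\frac32p(w)$, and $J=1$.

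The classical renewal theorem gives $\kappa^{3/4}=\sqrt{2/3}\,/(\ln3-\frac23\ln2)$, so $\kappa\approx1.394$. With rounded constants, Proposition 2 reads, for $1\ll k\ll n^{1/3}$,
$$\lambda_k\sim\frac{9.32}{nk^3},\qquad\sum_{j>k}\lambda_j\sim\frac k2\,\lambda_k,\qquad R_n\sim3.56\,n^{1/3}.$$
Thus the residual of the PCA at dimension $k$ is much larger than $\lambda_k$, whereas an exponential decay would make them comparable.

## 6. Consistency of the elbow criterion

For $i\le R_n-2$, let $\Delta_i=\lambda_i\lambda_{i+2}/\lambda_{i+1}^2$. Bailly et al. (2009, Section 6.1) estimate $d$ by the index which maximizes $\Delta_i$, among those above a preliminary lower bound. We omit this preliminary step, which cannot repair the failure shown in Proposition 4, where $d=1$.

### 6.1. With a cutoff

**Proposition 3.** *Let $p$ be a rational stochastic language with infinite support. With probability tending to $1$, $d$ is the unique maximizer of $\Delta_i$ among the indices such that $\lambda_{i+2}\ge n^{-2}$.*

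*Proof.* We have $\mathbb E\|H-\mathbb EH\|_F^2\le n\sum_w(|w|+1)p(w)=O(n)$. Hence $\lambda_1,\dots,\lambda_d$ converge in probability to positive limits, and $\mathbb E[n\lambda_k]\le C/(k-d)$ for $k>d$.

We claim that $1/(n\lambda_k)=O_P(1)$ for each fixed $k$. Take a string $w$ with $p(w)>0$ and $|w|\ge k+d$. Consider the square block indexed by the prefixes of $w$ and the corresponding suffixes. The string $w$ occupies exactly its diagonal.

This block of $(H-\mathbb EH)/\sqrt n$ converges in law to a Gaussian matrix $\xi\,\mathrm{Id}+G$, where $G$ has a zero diagonal. The strings involved have total probability less than one. So, given $G$, the variable $\xi$ has a density, and the limit is almost surely invertible. The claim follows from $\sigma_k(H)\ge\sigma_{k+d}(H-\mathbb EH)$.

Consequently, $d$ passes the cutoff with probability tending to $1$, and $n/\Delta_d=O_P(1)$. For each fixed $i\ne d$, we have $\Delta_i\le\lambda_i/\lambda_{i+1}=O_P(1)$. Finally, all the indices $i\ge k$ which pass the cutoff satisfy
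$$\Delta_i/n\le\lambda_i/(n\lambda_{i+1})\le n\lambda_k .$$
The right side has mean at most $C/(k-d)$, which is arbitrarily small for large $k$. □

### 6.2. Without a cutoff

**Proposition 4.** *Let $\Sigma=\{a\}$ and $p(a^j)=2^{-j-1}$, so that $d=1$. With probability bounded away from $0$ as $n\to\infty$, we have $\Delta_{R_n-2}>\Delta_1$.*

*Proof.* Let $l=\lfloor\log_2n\rfloor$ and $c_j=N_{a^{l-j}}$, so that $2^{j-1}\le\mathbb Ec_j<2^j$. Fix an integer $q\ge144$. Consider the event that no string of $S$ is longer than $l$ and that $(c_0,c_1,c_2)=(1,0,q)$. By Poisson approximation, its probability is bounded away from $0$. Given this event, Markov's inequality shows that $c_j\le4^j$ for all $j\ge3$ with probability at least $3/4-o(1)$. We suppose that all these conditions hold.

Reversing the columns of the nonzero part of $H$ gives the matrix $f(Z)$, where $f(z)=\sum_jc_jz^j$ and $Z$ is the nilpotent shift of size $l+1$. In particular, $R_n=l+1$. For $|z|\le1/8$,
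$$|f(z)-1-qz^2|\le16|z|^2.$$
By Rouché's theorem, $f$ has exactly two zeros in this disc. It is positive on the real diameter, so these zeros are conjugate. Denote them by $\zeta,\bar\zeta$. Their modulus $r$ is at most $(q-16)^{-1/2}$.

Write $f=Pg$ with $P(z)=(z-\zeta)(z-\bar\zeta)$. On the circle $|z|=1/8$ we have $|1/g|\le1$, so Cauchy's estimates give $\|g(Z)^{-1}\|\le\sum_{j\le l}8^j\le2n^3$. Also, $\|g(Z)\|\le\max_{|z|=1}|g(z)|\le2n$. Each singular value of $H$ is thus within a factor $2n^3$ of the corresponding singular value $\tilde\sigma_i$ of $P(Z)$.

Since $\|P(Z)-Z^2\|\le1/2$, we have $\tilde\sigma_1\le3/2$ and $\tilde\sigma_{l-1}\ge1/2$. The $j$-th Taylor coefficient of $1/P$ has modulus at most $(j+1)r^{-j-2}$, so that
$$\tilde\sigma_{l+1}\ge r^{l+2}/(l+1)^2.$$
The product of all the $\tilde\sigma_i$ is $\det P(Z)=r^{2l+2}$. Hence
$$\tilde\sigma_l\le2^l(l+1)^2r^l.$$
It follows that $\Delta_1\le n^C$ and $\Delta_{l-1}\ge n^{-C}(q-16)^{l-2}$, where $C$ does not depend on $q$. It suffices to take $q$ large enough. □

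## 7. Conclusion

The part of the scree plot that is due to sampling follows a power law with exponent $2\alpha-1$, where $\alpha$ is the Zipf exponent of the target. For a generic probabilistic automaton, its limit depends on the automaton only through $\alpha$ and one scale factor. The elbow criterion can be misled by the smallest eigenvalues, and a cutoff at $n^{-2}$ makes it consistent.

Several cases remain open. For targets that are not generic, we have determined only the exponent. Our counterexample uses one letter, and we do not know whether the cutoff is needed for generic targets. Our results are asymptotic and concern the full Hankel matrix, so they do not describe the fixed blocks used in some of the experiments of Bailly et al. (2009), nor the prefix and factor matrices of Denis et al. (2014).
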